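# The Comparison Ceiling: Scheduled Exposure and the Limits of Attribution

Claude

*Autonomous unpublished manuscript*

## Abstract

How much evidence can randomized exposure restore to a market that reinforces its own outcomes? Erlic (2026) shows that attribution is limited by a market's comparison budget and proposes randomized exposure as a remedy. I bound the budget that this remedy can create. The setting is a logit market with $n$ firms, fixed verified inputs, and known nondecreasing feedback from cumulative sales. A regulator may exclude firms or boost them by any amount, but follows a schedule that it revises at most $k$ times. When each sale adds $\rho>0$ to the seller's log weight, the minimax squared error for a nonzero linear contribution functional after $T>k$ sales has order $1/[(k+1)\log(1+T/(k+1))]$. For fixed $k$, I determine the leading constant within a factor $\rho/(1-e^{-\rho})$. For a scalar contribution parameter and no revisions, I obtain exact information constants under polynomial and stretched-exponential feedback. With polynomial exponent $\rho$, the supremal Fisher efficiency at a given parameter value, averaged over logarithmic time, is $\min\{1,(n-1)/\rho\}$. The factor $n-1$ appears even when only two firms are worth comparing, because the sales counts of the others can store the imbalances that comparison creates.

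**Keywords:** increasing returns; comparison budget; randomized exposure; experimental design; minimax estimation; competition policy

**JEL classifications:** C13; C18; C90; D83; L41

## 1. Introduction

A regulator wants to know how much of a leading seller's success is due to its product. It orders the platform to run an experiment. Some customers will see only two sellers, some will see a small rival promoted, and the assignments will be drawn in advance. Each experimental purchase, however, enters the sales record that influences later customers. The experiment feeds the process it was meant to interrupt.

Erlic (2026) measures a market's evidence by its comparison budget, the accumulated probability that a sale goes to someone other than the favorite. He proves that a finite budget rules out consistent attribution and that the expected budget limits precision at finite horizons. He lists randomized exposure among the institutions that can preserve comparison. His bounds take the budget as given, so they leave open how much such an institution can achieve.

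This paper gives three answers for logit markets with fixed inputs and known nondecreasing feedback.

First, every exposure schedule obeys one ceiling. Weight each comparison by the reinforcement it causes. The expected total over $T$ sales is then at most $(n-1)\log(T+1)$, however large the interventions are.

Second, when position is linear in the installed base, the ceiling determines the minimax rate of attribution for every number of policy revisions. Without revisions the best squared error is of order $1/\log T$. The usual order $1/T$ requires a number of revisions proportional to $T$.

Third, the factor $n-1$ can be attained, and nearly all of it can be spent on one pair of firms. Under quadratic feedback and a scalar input, a scheduled duopoly retains at most half of full information on logarithmic time average. Add a third firm, even a copy of one of the two, and a schedule tuned to a given parameter value retains nearly all of it there.

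The closest statistical work concerns uncontrolled processes or particular policies. Le Goff and Soulier (2017) prove failures of single-path inference in a reinforced urn and turn to independent replications. Shah, Blanchet, and Johari (2018) study bandits with self-reinforcing arrivals. They show that uniform exploration followed by commitment has linear regret under superlinear feedback, while adaptive balancing succeeds. Tennenholtz et al. (2023) study identification and adaptive ranking under popularity bias. To my knowledge, no earlier result bounds comparison over all schedules or identifies the value of revisions and of additional firms.

The methods have precedents elsewhere. Touchette and Lloyd (2000) use entropy to limit open-loop control of expanding systems, and the proof of the ceiling compares forward and backward paths in the manner of Crooks (1999). The attaining schedule uses the principle of stabilization by rotation (Arnold, Crauel, and Wihstutz, 1983; Crauel, Damm, and Ilchmann, 2007). The regulator cannot apply a rotation directly, so I build one from positive definite factors, following Ballantine (1968). The design constant is Elfving's (1952), and the estimator uses the integration device behind Lewbel's (2000) special regressor.

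## 2. The Reinforced Market and Its Exposure Schedule

There are $n\ge2$ firms with fixed input profiles $x_i\in\mathbb R^d$, whose differences span $\mathbb R^d$. The contribution parameter $\beta$ lies in a compact set $\Theta$ with nonempty interior. Sale $t+1$ goes to firm $J_{t+1}$. Let $N_i(t)$ count the sales of firm $i$ through date $t$, with $N_i(0)=0$. Given the past and the current intervention $z_t$, firm $i$ receives the next sale with probability

$$p_{it}=\frac{\exp\{x_i^\top\beta+f(N_i(t))+z_{it}\}}{\sum_j\exp\{x_j^\top\beta+f(N_j(t))+z_{jt}\}}. \qquad (1)$$

The function $f$ is known and nondecreasing. Erlic's reinforced market is the case $z=0$ and $f(m)=\log g(a+m)$. His comparison budget is

$$B_T=\sum_{t<T}\Big(1-\max_i p_{it}\Big).$$

The boost $z_{it}\in[-\infty,\infty)$ represents placement, promotion, or a subsidy. The value $-\infty$ removes the firm from the customer's menu. At least one firm must remain, and there is no other restriction.

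A *schedule* is a sequence $(z_t)$ drawn before the market opens. Its law may vary over time and have any serial dependence. A *policy with $k$ revisions* lets the regulator watch the market and, at up to $k$ stopping times, replace the remaining schedule with one drawn in light of the history. The policy has no direct access to the true $\beta$. The analyst observes all recipients and all schedules.

The sharp results concern the family

$$f'(m)=\rho(a+m)^{\gamma-1},\qquad \rho>0,\quad a>0,\quad 0\le\gamma\le1. \qquad (2)$$

The case $\gamma=0$ is polynomial feedback with exponent $\rho$. The case $\gamma=1$ is exponential feedback, $f(m)=\rho m$, in which utility is linear in the installed base as in Arthur (1989). Intermediate values give stretched-exponential feedback.

For $v\ne0$, define the best attainable attribution risk by

$$R_{T,k}(v)=\inf\ \sup_{\beta\in\Theta}\mathbb E_\beta(\hat\psi-v^\top\beta)^2,$$

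where the infimum runs over policies with $k$ revisions and estimators $\hat\psi$ based on $T$ sales. The input profiles enter through the norm

$$\|v\|_X=\min\Big\{\sum_{i<j}|w_{ij}|:\ v=\sum_{i<j}w_{ij}(x_i-x_j)\Big\}. \qquad (3)$$

For scalar $\beta$, $\|1\|_X=1/D_X$, where $D_X=\max_{i,j}|x_i-x_j|$.

## 3. The Comparison Ceiling

Measure the reinforcement caused by one more sale at level $m$ by

$$\kappa(m)=1-e^{-[f(m+1)-f(m)]}\in[0,1).$$

**Theorem 1 - Comparison ceiling.** For every nondecreasing $f$, every $\beta$, every $T$, and every policy with $k$ revisions,

$$\mathbb E_\beta\sum_{t<T}\sum_i\kappa(N_i(t))\,p_{it}(1-p_{it})\le H_{T,k}, \qquad (4)$$

where

$$H_{T,k}=(k+1)\min\Big\{(n-1)\log(T+1),\ \ 1+(n+1)\log\Big(1+\frac T{k+1}\Big)\Big\}.$$

In particular, $f(m)=\rho m$ with $\rho>0$ implies $\mathbb E_\beta B_T\le H_{T,k}/(1-e^{-\rho})$.

*Proof.* First condition on a schedule that is never revised. Write $p_{it}(N)$ for (1) evaluated at the boosts $z_t$ and an arbitrary count vector $N$. Let $\mathbf e_i$ be the $i$th unit vector. One more sale divides the weight of firm $i$ by $1-\kappa(N_i)$, so

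$$p_{it}(N+\mathbf e_i)=\frac{p_{it}(N)}{1-\kappa(N_i)(1-p_{it}(N))}\ \ge\ p_{it}(N)\,e^{\kappa(N_i)(1-p_{it}(N))}. \qquad (5)$$

Define

$$W_T=\sum_{t<T}\kappa(N_{J_{t+1}}(t))\,(1-p_{J_{t+1},t}),\qquad \phi_t(N)=\mathbb E_\beta\big[e^{W_t}\mathbf 1\{N(t)=N\}\big].$$

Splitting on the last recipient and applying (5) gives

$$\phi_{t+1}(N)\le\sum_{i:\,N_i\ge1}\phi_t(N-\mathbf e_i)\,p_{it}(N).$$

The probabilities on the right are all evaluated at the same $N$, so they sum to at most one. By induction, $\phi_t(N)\le1$ for all $t$ and $N$. At most $(T+1)^{n-1}$ count vectors can be reached in $T$ sales. Hence

$$\mathbb E_\beta e^{W_T}\le(T+1)^{n-1}. \qquad (6)$$

The left side of (4) is $\mathbb E_\beta W_T$, so Jensen's inequality bounds it by $(n-1)\log(T+1)$. Appendix A.1 applies (6) between revisions to obtain both terms of $H_{T,k}$. The last claim follows from $\sum_ip_{it}(1-p_{it})\ge1-\max_ip_{it}$. ∎

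An uncertain sale favors its winner in later contests, and so spreads the possible histories over more count vectors. A schedule applies the same boosts on all these histories and cannot gather them together again. There are only polynomially many count vectors to spread over.

**Theorem 2 - Minimax attribution under exponential feedback.** Let $f(m)=\rho m$ with $\rho>0$, and let $v\neq0$.

1. There is a constant $C$, independent of $T$ and $k$, such that for all $0\le k<T$,

$$C^{-1}\le (k+1)\log\Big(1+\frac T{k+1}\Big)\,R_{T,k}(v)\le C.$$

2. For fixed $k$, as $T\to\infty$,

$$(1-o(1))\,\frac{2(1-e^{-\rho})\,\|v\|_X^2}{(k+1)(n-1)\log T}\ \le\ R_{T,k}(v)\ \le\ (1+o(1))\,\frac{2\rho\,\|v\|_X^2}{(k+1)(n-1)\log T}. \qquad (7)$$

Appendix A.2 proves the lower bounds. Appendices B and D prove the upper bounds.

The constants in (7) differ by the factor $\rho/(1-e^{-\rho})$, and I have not closed this gap. The number $\rho$ is the effect of a single sale on log odds. At $\rho=0.01$ the gap is about half of one percent.

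## 4. Rivals as Storage

One might expect the factor $n-1$ to reflect only the number of contrasts among firms, with one unit of $\log T$ available for each. Theorem 2 says more. When $\beta$ is scalar, the best comparison is between the two firms with extreme inputs, and that one pair can use the allowance of all $n-1$ contrasts.

Below exponential feedback the constant can be found exactly. Let $d=1$ and fix $\beta_0\in\Theta$. The conditional Fisher information in sale $t+1$ is

$$\mathcal I_t=\sum_{i<j}p_{it}p_{jt}(x_i-x_j)^2\le D_X^2/4.$$

Equality holds for an even contest between the extreme firms. Define the *efficiency* at date $t$ as $\eta_t=4\,\mathbb E_{\beta_0}\mathcal I_t/D_X^2$.

**Theorem 3 - Exact information constants.** Let $d=1$ and let $f$ satisfy (2). Take suprema over infinite schedules without revisions. The schedules may be designed for $\beta_0$ but do not depend on $T$.

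1. If $\gamma=0$, then

$$\sup\ \liminf_{T\to\infty}\frac1{\log T}\sum_{t=1}^T\frac{\eta_t}t=\min\Big\{1,\frac{n-1}\rho\Big\}. \qquad (8)$$

The same holds with $\limsup$ in place of $\liminf$.

2. If $0<\gamma<1$, then

$$\sup\ \liminf_{T\to\infty}\frac1{T^{1-\gamma}}\sum_{t=1}^T\eta_t=\frac{2^\gamma(n-1)}{\rho(1-\gamma)}. \qquad (9)$$

In this case the supremum is approached by schedules that do not depend on $\beta_0$.

The proof is in Appendices C and E. Its idea is as follows.

The regulator picks target market shares. The deviation of sales from target is a vector in a space of dimension $n-1$. Contests between two firms stretch this vector in one direction. The schedule remains useful as long as the deviation grows more slowly than $t$.

A duopoly has only one direction, so the total stretch must stay below order $T$. With more firms, the regulator can stretch one direction for a while and then rotate the accumulated deviation into the counts of other firms. The original pair is then ready to be compared again. The rotation is a fixed linear map, so the regulator can carry it out without knowing the deviation. It is itself built from contests, at a fixed cost that becomes negligible when rotations are rare. Each of the $n-1$ directions can then be stretched by nearly $T$.

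## 5. Competition Policy and the Design of Audits

Without intervention, polynomial feedback exhausts the comparison budget once $\rho>1$, whatever the number of firms (Erlic, 2026). Under scheduled exposure, the number of firms sets the threshold. Efficiency arbitrarily close to one, in the sense of (8), is available exactly when $\rho\le n-1$.

This adds a mechanism to Erlic's account of mergers as losses of evidence. A firm can matter for attribution although it supplies no independent market and no new input variation. Take three firms with scalar inputs and remove the middle one. The distance $D_X$ is unchanged. Yet the constant in (9) is halved, and so is the constant in (8) when $\rho\ge2$.

The results also distinguish randomizing an audit from updating it. Under exponential feedback, no randomization drawn in advance improves on squared error of order $1/\log T$. Each revision can cancel the accumulated positions and start a fresh experiment.

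The ceiling assumes that every sale enters the record and that the record affects every choice. An experiment that hides sales counts, like the independent condition of Salganik, Dodds, and Watts (2006), escapes it if hiding the counts removes their effect. That option is unavailable when the installed base makes the product more useful. I have also ignored the cost of boosts and exclusions. Restricting them preserves the ceiling but may prevent its attainment.

## 6. Conclusion

Randomized exposure can restore attribution in the markets studied here, but only within a ceiling set by reinforcement, the number of firms, and the number of revisions. Under exponential feedback the ceiling gives the minimax rate. Under polynomial and stretched-exponential feedback it gives exact information constants for scalar inputs and unrevised schedules. In each case an additional rival raises the ceiling, even when there is nothing to learn about that rival.

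# Technical Appendix

### Notation

Write $\sigma(y)=1/(1+e^{-y})$ and $b_{ij}=(x_i-x_j)^\top\beta$. Choose $\bar b$ with $|b_{ij}|\le\bar b$ on $\Theta$. Pairs are indexed by $i<j$. To *clip* a number is to project it onto a stated interval. Constants may depend on the model and on fixed design choices. They do not depend on $\beta$, on dates, or on the starting date $t_0$ introduced below.

## Appendix A. Revisions and the Risk Lower Bound

### A.1 Completion of Theorem 1

The revisions divide the $T$ sales into $k+1$ epochs of random lengths $\ell_0,\dots,\ell_k$, some possibly zero. Let $\Delta_j$ be the increase of $W$ in epoch $j$.

Condition on the history at the start of that epoch and on the schedule then drawn. Couple the market with a copy that keeps this schedule forever, so that the two agree until the next revision. Let $\widetilde W_\ell$ be the copy's increase over $\ell$ sales. The proof of (6) works from any initial counts and gives $\mathbb E e^{\widetilde W_\ell}\le(\ell+1)^{n-1}$.

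Since $\Delta_j=\widetilde W_{\ell_j}\le\widetilde W_T$, Jensen's inequality gives $\mathbb E\Delta_j\le(n-1)\log(T+1)$. Also,

$$\mathbb E\frac{e^{\Delta_j}}{(1+\ell_j)^{n+1}}\le\sum_{\ell\ge0}\frac{\mathbb Ee^{\widetilde W_\ell}}{(1+\ell)^{n+1}}\le\sum_{\ell\ge0}\frac1{(1+\ell)^2}<e.$$

Hence $\mathbb E\Delta_j\le1+(n+1)\mathbb E\log(1+\ell_j)$. Sum both bounds over $j$. Concavity and $\sum_j\ell_j=T$ give

$$\sum_j\log(1+\ell_j)\le(k+1)\log\Big(1+\frac T{k+1}\Big),$$

which proves (4).

### A.2 Lower bounds in Theorem 2

The unit ball of $\|\cdot\|_X$ is the convex hull of the vectors $\pm(x_i-x_j)$. By duality there is a vector $u$ with $v^\top u=\|v\|_X$ and $|(x_i-x_j)^\top u|\le1$ for all pairs. Restrict $\beta$ to a segment $\beta_*+su$, $|s|\le\delta$, inside $\Theta$.

Under any policy, the likelihood is $\prod_tp_{J_{t+1},t}$ times a factor free of $\beta$. It is smooth in $s$, and its score is a sum of bounded martingale differences. By Theorem 1, the Fisher information for $s$ is

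$$I(s)=\mathbb E\sum_{t<T}\sum_{i<j}p_{it}p_{jt}\big((x_i-x_j)^\top u\big)^2\le\frac12\,\mathbb E\sum_{t<T}\sum_ip_{it}(1-p_{it})\le\frac{H_{T,k}}{2(1-e^{-\rho})}.$$

Fix a smooth prior density on $[-\delta,\delta]$ that vanishes at the endpoints and has finite Fisher information $I_0$. The van Trees inequality states that every estimator of $s$ has Bayes squared error at least $1/(I_0+\bar I)$, where $\bar I$ is the prior mean of $I(s)$ (Gill and Levit, 1995). Since $v^\top\beta$ has slope $\|v\|_X$ in $s$,

$$R_{T,k}(v)\ge\frac{\|v\|_X^2}{I_0+H_{T,k}/[2(1-e^{-\rho})]}.$$

The first term in the minimum defining $H_{T,k}$ gives the lower bound in part 2. The second gives the lower bound in part 1, because $\log(1+T/(k+1))\ge\log2$.

## Appendix B. A Policy with the Optimal Rate

Let $f(m)=\rho m$. Use $k+1$ blocks of length $\ell=\lfloor T/(k+1)\rfloor$. At the start of each block after the first, revise the schedule by subtracting $\rho$ times each firm's current count from all its boosts in that block. Each block then behaves as a new market.

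At date $t=0,\dots,\ell-1$ within a block, show a uniformly chosen pair $ij$. Add to the boost of firm $i$ an independent uniform variable on $[-\rho t-1,\rho t+1]$. The log odds of $i$ are $b_{ij}+y$, where $y$ is observed. It equals the uniform variable plus a term of absolute value at most $\rho t$ that is determined by the past.

Consider the event that pair $ij$ is shown, $|y|\le1$, and $i$ wins. Given any past, its probability is

$$\frac{F(b_{ij})}{\binom n2(\rho t+1)},\qquad F(b)=\frac12\int_{-1}^1\sigma(b+y)\,dy.$$

These events are therefore independent across dates. Divide their number by

$$A=(k+1)\binom n2^{-1}\sum_{t<\ell}\frac1{\rho t+1}\ \ge\ C^{-1}(k+1)\log\Big(1+\frac T{k+1}\Big).$$

The result is unbiased for $F(b_{ij})$ and has variance at most $1/A$. Clip it to $F([-\bar b,\bar b])$ and apply $F^{-1}$, which is Lipschitz there. This estimates each $b_{ij}$ with squared error $O(1/A)$. By (3), $v^\top\beta$ is a fixed linear combination of the $b_{ij}$. The upper bound in part 1 of Theorem 2 follows.

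## Appendix C. The Rotating Schedule

### C.1 Rotations from pairwise contests

Fix positive weights $\omega_1,\dots,\omega_n$. Give $V=\{y\in\mathbb R^n:\sum_iy_i=0\}$ the inner product $\sum_i\omega_iy_iy_i'$, with norm $|\cdot|$. The orthogonal projection onto $\mathbf e_i-\mathbf e_j$ is

$$P_{ij}y=\frac{\omega_iy_i-\omega_jy_j}{\omega_i+\omega_j}(\mathbf e_i-\mathbf e_j).$$

For nonnegative step functions $h_{ij}(s)$, let $\Phi(s,r)$ be the solution operator from time $r$ to time $s$ of

$$\dot y=\sum_{i<j}h_{ij}(s)P_{ij}\,y.$$

**Lemma 1 - Spreading the stretch.** There is a constant $K\ge0$, depending only on the weights, with the following property. Let $(\lambda_{ij})$ be a probability vector on pairs, let $0<c<n-1$, and let $c'>0$. For all sufficiently large $\Lambda$ there is a periodic step function $h\ge0$ whose period consists of:

- *measurement phases*, of total length $\lambda_{ij}\Lambda$ for pair $ij$, during which $h_{ij}=c$ and the other coordinates vanish;
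- *rotation phases*, of total length $K/c'$, during which $\sum_{i<j} h_{ij}=c'$.

Moreover, $\|\Phi(s,r)\|\le Ce^{\alpha(s-r)}$ for all $s\ge r$, with some $\alpha<1$.

*Proof.* Call an operator on $V$ *reachable* if it is a finite product of factors $\exp(\sum a_{ij}P_{ij})$ with all $a_{ij}\ge0$.

*Step 1. Every positive definite operator has a reachable positive multiple.* Put $u_i=\omega_iy_i$. As $y$ ranges over $V$, the vector $u$ ranges over a complement of the constant vectors. The quadratic form of $P_{ij}$ is a positive multiple of $(u_i-u_j)^2$. These forms are linearly independent, as their cross terms show. There are $\binom n2$ of them, so the $P_{ij}$ form a basis of the self-adjoint operators on $V$. Also,

$$\sum_{i<j}(\omega_i^{-1}+\omega_j^{-1})P_{ij}=\Big(\sum_j\omega_j^{-1}\Big)\mathrm{Id},$$

because the $i$th coordinate of the left side applied to $y$ is $\sum_j(y_i/\omega_j-y_j/\omega_i)$. Given a positive definite $S$, expand $\log S$ in this basis. Adding a large multiple of the identity makes every coefficient nonnegative.

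*Step 2. Every rotation has a reachable positive multiple.* It suffices to write a rotation as a product of positive definite operators. This fact is classical (Ballantine, 1968), and a short proof follows.

Such products form a group. Take noncommuting positive definite $S_1,S_2$ that act on a given plane and fix its orthogonal complement. The rotation in the polar decomposition of $S_1^sS_2$ belongs to the group and is continuous in $s$. It is the identity at $s=0$. It is not the identity at $s=1$, since $S_1S_2$ is not self-adjoint. The group thus contains an arc of rotations of that plane, and hence all of them. Plane rotations generate all rotations.

*Step 3. Construction of the period.* For each pair, extend the direction of $\mathbf e_i-\mathbf e_j$ to an orthonormal basis of $V$. Let $Q_{ij}$ be a rotation that permutes this basis cyclically up to sign. For $n=2$, take the identity. The projections $Q_{ij}^{-m}P_{ij}Q_{ij}^m$, $0\le m\le n-2$, commute and sum to the identity. Therefore

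$$\big(Q_{ij}e^{sP_{ij}}\big)^{n-1}=e^s\,Q_{ij}^{n-1}. \qquad (C1)$$

Take $s=c\lambda_{ij}\Lambda/(n-1)$. Replace each $Q_{ij}$ on the left by a fixed factorization of a reachable positive multiple, and concatenate the resulting products over all pairs. Run the factors $e^{sP_{ij}}$ at speed $\sum h_{ij}=c$ and the other factors at speed $c'$. Let $K$ be the sum of all coefficients in those other factors. The phases have the stated lengths.

By (C1), the operator for one period is a positive multiple of a rotation. Each $P_{ij}$ has trace one, so its determinant is $e^{c\Lambda+K}$. Its norm is therefore $e^{(c\Lambda+K)/(n-1)}$. The period has length at least $\Lambda$, and incomplete periods contribute a bounded factor. The bound on $\Phi$ holds with

$$\alpha=\frac{c+K/\Lambda}{n-1},$$

which is less than one for large $\Lambda$. ∎

The average of $h_{ij}$ over a period is at least $\lambda_{ij}\bar c$, where

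$$\bar c=\frac{c\Lambda}{\Lambda+K/c'}\longrightarrow c\quad\text{as }\Lambda\to\infty. \qquad (C2)$$

### C.2 The schedule

Let $f$ satisfy (2). Choose positive target shares $\xi_i$ that sum to one. Put $\omega_i=\xi_i^{\gamma-1}$ and $Y_t=N(t)-t\xi\in V$. Take $h$ from Lemma 1 and a constant $L>0$. Define

$$h_{ij,t}=t\int_{\log t}^{\log(t+1)}h_{ij}(s)\,ds,\qquad L_t=Lt^\gamma,\qquad \pi_{ij,t}=\pi_{ji,t}=\frac{2L\,h_{ij,t}}{\rho(\omega_i+\omega_j)}.$$

Before a starting date $t_0$, show one firm at a time in a fixed order that makes $|N_i(t_0)-t_0\xi_i|\le1$ for all $i$. At each date $t\ge t_0$, independently of other dates:

- show pair $ij$ with probability $\pi_{ij,t}$;
- show firm $i$ alone with probability $\xi_i-\frac12\sum_{j\ne i}\pi_{ij,t}$.

These numbers sum to one. When pair $ij$ is shown, set

$$z_{it}-z_{jt}=f(t\xi_j)-f(t\xi_i)+U_t.$$

*If $\gamma>0$,* let $U_t$ be an independent uniform variable on $[-L_t,L_t]$. Choose $L$ small enough that all the probabilities are nonnegative.

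*If $\gamma=0$,* let $U_t=-(x_i-x_j)^\top\beta_0$ and $L=2$. In this case I use only $\xi_1=\xi_2$, $\lambda_{12}=1$, $c\le\rho$, and $c'=\rho/2$. With these choices, in both kinds of phase and for each $i$,

$$\sum_{j\ne i}\frac{2h_{ij}(s)}{\rho(\xi_i^{-1}+\xi_j^{-1})}\le\xi_i,$$

where $h_{ji}=h_{ij}$. Since $t\log(1+1/t)\le1$, the probabilities are again nonnegative.

No part of this schedule depends on realized sales.

### C.3 The market follows its targets

Put $\nu=\gamma$ if $\gamma>0$, and $\nu=1$ if $\gamma=0$. Increase $\alpha$ if necessary so that $\max\{1/2,1-\nu\}<\alpha<1$. Define

$$\mu=\alpha+\frac{1-\alpha}3,\qquad \tau=\inf\{t\ge t_0:|Y_t|>t^\mu\}.$$

Let $\mathcal G_t$ be generated by the first $t$ recipients and the boosts used for them. The boost $z_t$ is independent of $\mathcal G_t$.

**Lemma 2 - Tracking.** For all large $t_0$, $\mathbb P_\beta(\tau<\infty)\le Ct_0^{-2}$. This holds uniformly on $\Theta$ if $\gamma>0$, and at $\beta=\beta_0$ if $\gamma=0$.

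*Proof.* Suppose $t_0\le t<\tau$ and pair $ij$ is shown. The log odds of $i$ are $b_{ij}+U_t+d_{ij,t}$, where Taylor's theorem gives

$$\begin{aligned}d_{ij,t}&=[f(N_i(t))-f(t\xi_i)]-[f(N_j(t))-f(t\xi_j)]\\&=\rho t^{\gamma-1}(\omega_iY_{it}-\omega_jY_{jt})+O(t^{\gamma+2\mu-2}).\end{aligned}$$

In particular, $d_{ij,t}=o(t^\gamma)$. If $\gamma>0$, use the following identity, valid for $|y|\le L_t/2$:

$$\frac1{2L_t}\int_{-L_t}^{L_t}\sigma(y+u)\,du=\frac1{2L_t}\log\frac{1+e^{y+L_t}}{1+e^{y-L_t}}=\frac12+\frac{y+O(e^{-L_t/2})}{2L_t}.$$

If $\gamma=0$, use $b_{ij}+U_t=0$ and $\sigma(y)=\frac12+\frac y4+O(y^2)$. In both cases, given $\mathcal G_t$ and the pair, firm $i$ wins with probability

$$\frac12+\frac{\rho(\omega_iY_{it}-\omega_jY_{jt})}{2Lt}+O(t^{-\nu}+t^{2\mu-2}).$$

The terms $\frac12$ and the single-firm menus together produce expected sales $\xi$. Hence

$$\mathbb E[Y_{t+1}-Y_t\mid\mathcal G_t]=\frac1t\sum_{i<j}h_{ij,t}P_{ij}Y_t+O(t^{-\nu}+t^{2\mu-2}).$$

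Put $\Psi(t,u)=\Phi(\log t,\log u)$. Then $\|\Psi(t,u)\|\le C(t/u)^\alpha$ and

$$\Psi(t+1,t)=\mathrm{Id}+\frac1t\sum_{i<j}h_{ij,t}P_{ij}+O(t^{-2}).$$

Let $\epsilon_{u+1}=Y_{u+1}-\mathbb E[Y_{u+1}\mid\mathcal G_u]$, a bounded martingale difference. For $t\le\tau$,

$$Y_t=\Psi(t,t_0)Y_{t_0}+\sum_{u=t_0}^{t-1}\Psi(t,u+1)(r_u+\epsilon_{u+1}),\qquad |r_u|\le C(u^{-\nu}+u^{2\mu-2}).$$

We have $\alpha+\nu>1$ and $\alpha+2-2\mu>1$. The initial term and the remainders therefore contribute at most $Ct^\alpha$. This is below $t^\mu/2$ when $t_0$ is large.

For fixed $t$, the martingale terms are bounded by $C(t/u)^\alpha$. The squares of these bounds sum to at most $Ct^{2\alpha}$, since $\alpha>1/2$. Azuma's inequality in each coordinate gives

$$\mathbb P_\beta(\tau=t)\le C\exp\big(-t^{2(\mu-\alpha)}/C\big).$$

Summing over $t\ge t_0$ proves the lemma. ∎

## Appendix D. The Upper Constant in Theorem 2

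First let $k=0$. Choose $(w_{ij})$ attaining (3). Use the rotating schedule with $\gamma=1$, $\xi_i=1/n$, $c'=1$, $\lambda_{ij}=|w_{ij}|/\|v\|_X$, and $t_0=\lceil\log T\rceil$. By Lemma 2, $\mathbb P_\beta(\tau<\infty)=O((\log T)^{-2})$.

Fix a pair with $w_{ij}\ne0$. Suppress its index, and write $b=b_{ij}$. Define the deterministic quantities

$$\iota_t=\frac{\pi_{ij,t}}{2L_t}=\frac{h_{ij,t}}{2\rho t},\qquad I_t=\sum_{t_0\le u<t}\iota_u.$$

By (C2),

$$I_T\ge(1-o(1))\frac{\lambda_{ij}\,\bar c\,\log T}{2\rho}. \qquad (D1)$$

When the pair is shown, its log odds are $b+y_t$, where $y_t=U_t+d_{ij,t}$ is observed. Define recursively

$$Z_t=\iota_t\tilde b_t+\mathbf 1\{ij\text{ shown at }t\}\big(\mathbf 1\{J_{t+1}=i\}-\sigma(y_t+\tilde b_t)\big),\qquad \hat b_t=\frac1{I_t}\sum_{t_0\le u<t}Z_u.$$

Here $\tilde b_t$ is $\hat b_t$ clipped to $[-\bar b,\bar b]$, and $\hat b_t=0$ when $I_t=0$.

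The logistic function satisfies $\int\sigma(1-\sigma)=1$ and

$$\int[\sigma(y+b)-\sigma(y+b')]\,dy=b-b',\qquad \int[\sigma(y+b)-\sigma(y+b')]^2dy\le(b-b')^2.$$

On $\{t<\tau\}$, given $\mathcal G_t$ and the pair, $y_t$ is uniform on an interval of length $2L_t$ that contains $[-L_t/2,L_t/2]$. On that event, therefore,

$$\mathbb E[Z_t\mid\mathcal G_t]=\iota_tb+O(e^{-L_t/2}),\qquad \mathrm{Var}(Z_t\mid\mathcal G_t)\le\iota_t\big(1+(\tilde b_t-b)^2\big). \qquad (D2)$$

Define the martingale

$$M_t=\sum_{t_0\le u<t\wedge\tau}\big(Z_u-\mathbb E[Z_u\mid\mathcal G_u]\big).$$

The errors in (D2) are summable. Thus $\hat b_t-b=(M_t+O(1))/I_t$ whenever $t\le\tau$ and $I_t>0$.

Clipping and (D2) give $\mathbb EM_t^2\le CI_t$. It follows that

$$\mathbb E\big[(\tilde b_t-b)^2\mathbf 1\{t<\tau\}\big]\le C\min\{1,1/I_t\}.$$

Substituting this into (D2) gives

$$\mathbb EM_T^2\le I_T+C\sum_{t_0\le t<T}\iota_t\min\{1,1/I_t\}=(1+o(1))I_T.$$

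Now restore the pair indices. For two different pairs, the indicator terms in $Z_t$ are never both nonzero, and before $\tau$ each has conditional mean $O(1/t)$. Their conditional covariance is $O(t^{-2})$. The corresponding martingales thus have bounded covariance.

Put $\zeta=\sum w_{ij}M_{ij,T}/I_{ij,T}$, summed over pairs with $w_{ij}\ne0$. This variable has mean zero. By (D1),

$$\mathbb E\zeta^2\le(1+o(1))\frac{2\rho}{\bar c\log T}\sum\frac{w_{ij}^2}{\lambda_{ij}}=(1+o(1))\frac{2\rho\|v\|_X^2}{\bar c\log T}.$$

On $\{\tau=\infty\}$,

$$\sum w_{ij}\hat b_{ij,T}=v^\top\beta+\zeta+O(1/\log T).$$

For general fixed $k$, run this construction in $k+1$ blocks of length $\lfloor T/(k+1)\rfloor$, resetting as in Appendix B. The blocks are independent. Average their estimates and clip to the smallest interval containing $v^\top\Theta$. Averaging divides the variance of $\zeta$ by $k+1$. The event that tracking fails in some block contributes $O((\log T)^{-2})$ to the risk. All bounds are uniform on $\Theta$, so

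$$\limsup_{T\to\infty}\,R_{T,k}(v)\log T\le\frac{2\rho\|v\|_X^2}{(k+1)\bar c}.$$

By (C2), $\bar c$ can be taken arbitrarily close to $n-1$. This completes the proof of Theorem 2. ∎

## Appendix E. Proof of Theorem 3

### E.1 Upper bounds

The inequality $1-e^{-s}\ge s/(1+s)$ gives

$$\kappa(m)\ge\underline\kappa(m):=\frac{\rho}{\rho+(a+m+1)^{1-\gamma}}.$$

The function $\underline\kappa$ is decreasing. It is also convex, being the reciprocal of a positive concave function. Since $N_i(t)+N_j(t)\le t$,

$$\sum_i\kappa(N_i(t))p_{it}(1-p_{it})=\sum_{i<j}p_{it}p_{jt}\big[\kappa(N_i(t))+\kappa(N_j(t))\big]\ge\frac{2\underline\kappa(t/2)\,\mathcal I_t}{D_X^2}.$$

Now $\underline\kappa(t/2)/2\sim\rho\,2^{-\gamma}t^{\gamma-1}$. Theorem 1 therefore gives, for every schedule,

$$\limsup_{T\to\infty}\frac1{\log T}\sum_{t=1}^Tt^{\gamma-1}\eta_t\le\frac{2^\gamma(n-1)}\rho. \qquad (E1)$$

For $\gamma=0$, this and $\eta_t\le1$ prove the upper bound in (8), with $\limsup$.

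For $0<\gamma<1$, suppose $\sum_{t=1}^T\eta_t\ge AT^{1-\gamma}$ for all large $T$. Summation by parts shows that the left side of (E1) is at least $A(1-\gamma)$. This proves the upper bound in (9).

### E.2 Attainment

Label the firms so that $|x_1-x_2|=D_X$. Use the rotating schedule with $\lambda_{12}=1$ and $\xi_1=\xi_2$. Take $\xi_1=1/2$ if $n=2$. Otherwise take $\xi_1$ slightly below $1/2$ and divide the remainder equally among the other firms.

On $\{t<\tau\}$, given $\mathcal G_t$ and that pair $12$ is shown, the mean of $p_{1t}p_{2t}$ is $(1-o(1))/(2L_t)$. For $\gamma>0$ this follows from $\int\sigma(1-\sigma)=1$. For $\gamma=0$ it follows because the log odds tend to zero and $2L_t=4$. Multiplying by $\pi_{12,t}$ gives

$$\eta_t\ge(1-o(1))\,\mathbb P_{\beta_0}(\tau=\infty)\,\frac{2\xi_1^{1-\gamma}}\rho\,h_{12,t}\,t^{-\gamma}. \qquad (E2)$$

*The case $\gamma=0$.* By (C2) and (E2), the lower limit in (8) is at least

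$$\mathbb P_{\beta_0}(\tau=\infty)\,\frac{2\xi_1\bar c}{\rho}.$$

Choose $\xi_1$ near $1/2$ and $c$ just below $\min\{\rho,n-1\}$. Then take $\Lambda$ large, and finally $t_0$ large. By Lemma 2, the bound approaches $\min\{1,(n-1)/\rho\}$.

*The case $0<\gamma<1$.* Take $\Lambda\ge1$. In any interval whose length is one period, $h_{12}=c$ outside a set of length at most $K/c'$. Counting periods backward from $\log T$ gives

$$\begin{aligned}\sum_{t=t_0}^Th_{12,t}\,t^{-\gamma}&=(1+o(1))\int_0^{\log T}h_{12}(s)\,e^{(1-\gamma)s}\,ds\\&\ge cT^{1-\gamma}\Big[\frac1{1-\gamma}-\frac K{c'}\sum_{m\ge0}e^{-(1-\gamma)m}-o(1)\Big].\end{aligned}$$

Choose $\xi_1$ near $1/2$ and $c$ just below $n-1$. Then take $c'$, $\Lambda$, and $t_0$ large, in that order. A large $c'$ is feasible because $L$ may be made small. By (E2) and Lemma 2, the lower limit in (9) approaches $2^\gamma(n-1)/[\rho(1-\gamma)]$. This schedule does not use $\beta_0$. ∎
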